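# Lift and Orthogonalize: Near-Optimal Knowledge Transfer from Local Model Spaces in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Local low-rank methods for continual learning describe past knowledge by $m$ subspaces of dimension $r$. If a task resembles one of these subspaces, the cost of learning it should scale with $r$ rather than $mr$. We prove that a polynomial-time learner can obtain this saving when the subspaces are unknown and arbitrarily arranged, and every task has few samples. For any fixed $\gamma>0$, after seeing polynomially many tasks, our learner estimates an earlier or later task to expected squared error $O(\varepsilon)$ from $O((r/\varepsilon)^{1+\gamma}\log(m/\varepsilon))$ samples of that task. Even an oracle that knows the subspaces needs $\Omega(r/\varepsilon+\log m)$. For arbitrary task distributions, $\mathrm{poly}(r/\varepsilon)\log m$ samples per task suffice to come within $\varepsilon$ of the best union of $m$ subspaces. The only assumption on the noise is bounded covariance.

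## 1 INTRODUCTION

A learner that has seen many tasks should need little data for the next one. It should also be able to improve its answers to earlier tasks. In continual learning (CL), these abilities are called forward and backward knowledge transfer. Orthogonal-projection methods summarize past tasks by subspaces, and use them to decide what to protect and what to reuse [Saha et al., 2021, Lin et al., 2022a,b].

Shang et al. [2025] replace one global subspace by many local subspaces of low rank, built with smoothing kernels around anchor points. They report lower cost and better backward transfer, and attribute the latter to finding more closely related local models. This raises a basic question: *how much transfer does local low rank allow, and can an efficient learner obtain it?*

Two difficulties stand in the way. The first is that the local spaces are hard to find. Fitting a union of subspaces is NP-hard even for noiseless points [Megiddo and Tamir, 1982]. Their joint span is easy to find, but its dimension can be $mr$.

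The second is that small tasks make poor anchors. An estimate of an $n$-dimensional task from $k\ll\sqrt n$ samples is mostly noise, and so is its inner product with another such estimate. A kernel on these estimates therefore says little about which tasks are related.

In this paper, we overcome both difficulties without identifying the $m$ subspaces. We store one subspace of a tensor power of $\mathbb R^n$, and each task extracts its own local model space from it. Our contributions are as follows:

- For tasks on any union of $m$ subspaces of dimension $r$, we attain error $O(\varepsilon)$ with $O(\gamma^{-1}(r/\varepsilon)^{1+\gamma}\log(m/\varepsilon))$ samples per task. Time and the number of tasks are $m^{O(1/\gamma)}\mathrm{poly}(n,r/\varepsilon)$. No separation, genericity or diversity condition is needed (Theorem 3.3).
- For arbitrary tasks, we match the error of the best such union up to $O(\varepsilon)$. The sample count is logarithmic in $m$, and the time is polynomial in all parameters (Theorem 3.4).
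- The guarantees apply to old tasks, which keep only batch averages, and extend to arbitrary task sequences. Revising an old estimate never increases its expected error by more than $\varepsilon$ (Corollary 3.5).

## 2 RELATED WORK

We review the transfer guarantees closest to ours, followed by the techniques we build on.

**1) Knowledge Transfer.** Guarantees for backward transfer in CL commonly assume that old and new gradients are aligned [Lin et al., 2022a, Shang et al., 2025, Xu and Li, 2026]. Sample complexity has been studied under three kinds of shared structure:

- *One shared subspace:* Du et al. [2021] and Tripuraneni et al. [2021] bound the cost of a new task by the dimension of the subspace. In our setting this dimension is $\min(n,mr)$.
- *Finitely many task types:* For $m$ separated regression vectors, Kong et al. [2020a] need some tasks with about $\sqrt m$ samples. Kong et al. [2020b] reach logarithmic task sizes at quasi-polynomial cost.
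- *Groups and dictionaries:* Kang et al. [2011] fit groupwise low-rank models heuristically. Maurer et al. [2013] prove statistical bounds for a nonconvex sparse-coding estimator. The efficient algorithms of Balcan et al. [2015] learn some tasks from scratch.

**2) Local Low-Rank Approximation.** Lee et al. [2013] analyze local low-rank completion when a metric defining the neighborhoods is given. Eriksson et al. [2012] complete unions of subspaces under incoherence and geometric conditions. For worst-case points, the approximation algorithms of Feldman et al. [2007] and Feldman and Langberg [2011] are exponential in $r$. Gao et al. [2025] recover one subspace containing most of the points. The observation that a union of subspaces has low rank after a polynomial lift underlies Vidal et al. [2005] and Ongie et al. [2017].

**3) Implicit Moment Methods.** Liu and Li [2022] compress high-order moments by iterated projection, and thereby cluster nearly optimally separated Gaussian mixtures in polynomial time. Diakonikolas and Kane [2024] extend this technique to other latent variable models. Our construction in Section 3.1 is essentially theirs, written as a tensor train [Oseledets, 2011]. Reducing our problem to a finite mixture by a net would create a number of components exponential in $r$. Reweighting moments by squared linear forms comes from sum-of-squares rounding [Barak et al., 2015].

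Our new steps are the two extraction rules of Section 3.3 and their analysis. To our knowledge, they give the first guarantee for arbitrary unions of subspaces with polynomial time and $\mathrm{poly}(r,\log m,1/\varepsilon)$ samples in every task.

## 3 A LIFTED MODEL SPACE PROJECTION APPROACH

Section 3.1 constructs the shared memory, which we call the *library*. Section 3.2 defines local covariances from it. Section 3.3 gives the update rules, and Section 3.4 states their guarantees.

### 3.1 TASK MODEL AND LIBRARY CONSTRUCTION

A *task* consists of a vector $\theta\in\mathbb R^n$ with $\|\theta\|\le1$ and a source of i.i.d. samples $g$ satisfying
$$\mathbb E g=\theta,\qquad \mathrm{Cov}(g)\preceq I. \tag{1}$$
The sample distribution may vary arbitrarily between tasks. A covariance bound $vI$ reduces to (1) by averaging $\lceil v\rceil$ samples. Section 4 gives examples. Until Corollary 3.5, tasks are drawn independently from an unknown distribution $\mu$.

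Throughout, $m\ge2$ and $r\ge1$ are integers, $\varepsilon\in(0,1/2]$, and $\gamma\in(0,1]$. We write $\mathrm{Proj}_W$ for the orthogonal projector onto $W$. Time counts real arithmetic operations and Gaussian draws, and a $d\times d$ eigendecomposition costs $O(d^3)$.

**1) The Basic Idea:** If $\theta\in V_i$, then $\theta^{\otimes j}\in V_i^{\otimes j}$. Any union of $m$ subspaces of dimension at most $r$ therefore has the following property.

**Definition 3.1** (Local Family)**.** A set $\Theta\subseteq\mathbb R^n$ is *$(m,r)$-local* if $\dim\mathrm{span}\{\theta^{\otimes j}:\theta\in\Theta\}\le mr^j$ for all $j\ge1$.

At order $p$, the dimension per tensor factor is only $rm^{1/p}$. We will turn this quantity into the rank of a local model space.

The library has an order $p$, a width $b$ and a size parameter $N$. Set $b_0=1$ and $\mathbf U_0=1$. For $j=1,\dots,p$, do the following.

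1. Take $N$ fresh tasks. From $j$ samples of each task, form
$$\hat\psi=\mathbf U_{j-1}^\top(g_1\otimes\cdots\otimes g_{j-1})\otimes g_j\in\mathbb R^{b_{j-1}n}.$$
Form $\hat\psi'$ in the same way from $j$ further samples.
2. Let $\hat M_j$ be the average of $(\hat\psi\hat\psi'^\top+\hat\psi'\hat\psi^\top)/2$ over these tasks.
3. Let the columns of $U_j$ be the top $b_j=\min(b,b_{j-1}n)$ orthonormal eigenvectors of $\hat M_j$. Define $\mathbf U_j=(\mathbf U_{j-1}\otimes I)U_j$.

The *library space* is $\mathcal L=\mathrm{range}(\mathbf U_p)\subseteq(\mathbb R^n)^{\otimes p}$. Its dimension is at most $b$.

**2) Computation Complexity Analysis:** Only the small matrices $U_j$ are stored. The construction makes one pass over $pN$ tasks, uses at most $2p$ samples from each, and takes $N\,\mathrm{poly}(n,b,p)$ time. The local covariances below can also be computed directly from the $U_j$ (Appendix E).

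### 3.2 TASK SIMILARITY WITH LOCAL COVARIANCES

A task consults the library through *probes*. A probe at noise level $\sigma$ is the mean of $\lceil\sigma^{-2}\rceil$ fresh samples, plus an independent $\mathcal N(0,\sigma^2I)$ vector. It has mean $\theta$ and covariance at most $2\sigma^2I$.

For a tensor $s$, let $s[x_1,\dots,x_j]$ denote its contraction with $x_1,\dots,x_j$ in the first $j$ factors.

**Definition 3.2** (Local Covariance)**.** Let $\{s_a\}$ be an orthonormal basis of $\mathcal S\subseteq(\mathbb R^n)^{\otimes p}$. Given anchors $x_1,\dots,x_j$, define the weight $w_j$ and, for $j<p$, the matrix $H_j\succeq0$ by
$$w_j=\sum_a\|s_a[x_1,\dots,x_j]\|^2,\qquad u^\top H_ju=\sum_a\|s_a[x_1,\dots,x_j,u]\|^2 .$$

These quantities do not depend on the basis, and they satisfy
$$w_0=\dim\mathcal S,\quad \mathrm{tr}\,H_{j-1}=w_{j-1},\quad w_j=x_j^\top H_{j-1}x_j,\quad w_p=\|\mathrm{Proj}_{\mathcal S}(x_1\otimes\cdots\otimes x_p)\|^2. \tag{2}$$

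If the $s_a$ were lifted unit task vectors $\theta_a^{\otimes p}$, then $H_j$ would be their second-moment matrix weighted by the kernel $\prod_{i\le j}\langle x_i,\theta_a\rangle^2$. Definition 3.2 forms this kernel-weighted matrix after orthogonalizing in the lifted space.

### 3.3 CONTINUAL LEARNING WITH LIFTED MODEL SPACE PROJECTION

Each task grows its own subspace $W$ over $L$ rounds. At the start of a round, put $A=I-\mathrm{Proj}_W$, so that the unexplained part of the task is $e=A\theta$. The round takes fresh probes $X_1,\dots,X_p$ and produces subspaces $E_1,\dots,E_p$.

**Regime 1 (Exact Local Structure):** Use one library for all rounds, and take $\mathcal S=A^{\otimes p}\mathcal L$. For $j=1,\dots,p$, set
$$E_j=\text{span of the top }\min(D,\mathrm{rank}\,H_{j-1})\text{ eigenvectors of }H_{j-1},\qquad x_j=(I-\mathrm{Proj}_{E_j})AX_j. \tag{3}$$

Each anchor avoids the heavy directions of the current local covariance, so the weights $w_j$ fall quickly. However, $e^{\otimes p}$ nearly belongs to $\mathcal S$. The weights can therefore fall this fast only if some $E_j$ removes much of $e$. Orthogonalizing $\mathcal S$ afresh in every round keeps this argument effective when $e$ is small.

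**Regime 2 (Arbitrary Tasks):** Build a separate library for each round $\ell$, from fresh tasks. Each of these tasks first runs rounds $1,\dots,\ell-1$. It then supplies fresh samples $Ag$, using its own $A$. With $\mathcal S$ equal to the resulting library space, set
$$x_j=AX_j,\qquad E_j=\mathrm{span}(H_{j-1}x_j). \tag{4}$$
In this regime we put $D=1$.

**Algorithm 1** Knowledge Transfer with Lifted Model Space Projection.

> **Input:** the library or libraries, a task, and optionally an earlier estimate $\theta_{\rm old}$.
> 1. Set $W=\{0\}$.
> 2. For $\ell=1,\dots,L$, compute $E_1,\dots,E_p$ by (3) or (4), and then set $W\leftarrow W+E_1+\dots+E_p$.
> 3. Add $\theta_{\rm old}$ to $W$, if it is given.
> 4. Let $\bar g$ be the mean of $\lceil(LpD+1)/\varepsilon\rceil$ fresh samples.
>
> **Output:** $\hat\theta=\mathrm{Proj}_W\bar g$.

Algorithm 1 reads the task's data only through $Lp+1$ batch means, none of which depends on the library. An old task can keep these means, discard its data, and be revised once a library exists. The same algorithm thus provides both forward and backward transfer.

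### 3.4 THEORETICAL PERFORMANCE ANALYSIS

In the next two theorems, the target task is drawn from $\mu$ independently of the library tasks. It may arrive before or after them. Expectations include all randomness.

**Theorem 3.3.** *Suppose that $\theta$ lies in an $(m,r)$-local set almost surely. Given $m,r,\varepsilon,\gamma$, the parameters of Regime 1 can be chosen so that*
$$\mathbb E\|\hat\theta-\theta\|^2\le4\varepsilon,$$
*and every task supplies at most*
$$O\!\left(\frac1\gamma\Big(\frac r\varepsilon\Big)^{1+\gamma}\log\frac m\varepsilon\right)$$
*samples. For some $P=m^{O(1/\gamma)}(r/\varepsilon)^{O(1)}$, the library uses at most $n^2P$ tasks and $\mathrm{poly}(n)P$ time. Algorithm 1 then takes at most $nP$ time per task.*

Up to a logarithm and the exponent $\gamma$, each task is learned as cheaply as if its own subspace had been revealed. The per-task sample count does not involve $n$. In particular, the theorem applies when the local spaces together span $\mathbb R^n$. The proof is in Appendix B.

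Our second result makes no structural assumption. Define
$$\mathrm{OPT}=\inf_{\dim V_1,\dots,\dim V_m\le r}\ \mathbb E\min_i\mathrm{dist}(\theta,V_i)^2 .$$

**Theorem 3.4.** *Given $m,r,\varepsilon$, the parameters of Regime 2 can be chosen so that, for every $\mu$,*
$$\mathbb E\|\hat\theta-\theta\|^2\le\mathrm{OPT}+2\varepsilon .$$
*Every task supplies $O(r^4\varepsilon^{-10}\log m)$ samples. The number of tasks and the running time are $\mathrm{poly}(n,m,r,1/\varepsilon)$.*

The proof is in Appendix C. The next result removes the independence of the tasks and limits negative transfer.

**Corollary 3.5.** *Let $N_0$ be the total number of library tasks in either theorem.*

*(1) Fix any sequence of $T\ge N_0^2/\varepsilon$ tasks, and let $\mu$ be its empirical distribution. The theorem holds for the expected error averaged over all $T$ tasks, with an extra $\varepsilon$ in the error and at most twice as many samples per task.*

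*(2) For every task, every library and every fixed $\theta_{\rm old}$, Algorithm 1 satisfies $\mathbb E\|\hat\theta-\theta\|^2\le\|\theta_{\rm old}-\theta\|^2+\varepsilon$.*

Finally, standard arguments show how much room is left.

**Proposition 3.6.** *Let $g\sim\mathcal N(\theta,I)$, $n\ge mr$ and $\varepsilon\le1/8$. Suppose that an estimator uses $k$ samples of the target task and has expected squared error at most $\varepsilon$ for every $\mu$ supported on $m$ subspaces of dimension $r$. Then, even if it knows $\mu$:*

*(1) $k\ge\max\{r/(32\varepsilon),\ \ln(m/4)\}$;*

*(2) if it projects the sample mean onto a subspace chosen independently of the target task, then $k\ge(1-\varepsilon)mr/\varepsilon$.*

For fixed $r$ and $\varepsilon$, the $\log m$ in both theorems is therefore optimal. Projection onto one global space needs exponentially more samples. Appendix D proves the corollary and the proposition.

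## 4 EXAMPLES AND COMPARISONS

**1) Observation Models:** Condition (1) covers the following cases.

- *Linear regression:* Let $y=\langle\theta,x\rangle+\xi$, with $\mathbb E xx^\top=I$ and $\mathbb E\xi x=0$. Take $g=yx$. It suffices that $\mathbb E y^2\langle u,x\rangle^2=O(1)$ for unit $u$.
- *Task gradients:* Let $\theta$ be a task's population gradient at a fixed network, and let $g$ be a per-example gradient with bounded covariance.
- *Matrix completion:* For a column $c\in[-1,1]^n$, put $\theta=c/\sqrt n$. On observing a uniformly random entry $c_a$, let $g$ equal $\sqrt n\,c_a$ in coordinate $a$ and zero elsewhere.

The last case gives a guarantee for local low-rank completion with unknown neighborhoods. Take any bounded matrix whose columns lie on $m$ subspaces of dimension $r$, with a sufficiently large polynomial number of columns. By Corollary 3.5, it can be completed to mean squared error $O(\varepsilon)$ from $O(\gamma^{-1}(r/\varepsilon)^{1+\gamma}\log(m/\varepsilon))$ random entries per column.

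**2) Continuously Varying Local Spaces:** Let $\theta=F(z)u$, where $z\in\mathbb R^q$ is unobserved and $F$ is an unknown $n\times r$ polynomial matrix of degree $s\ge1$. The order-$j$ lifts span at most
$$\binom{q+sj}{q}r^j\le(s+1)^q(1+1/s)^{sj}r^j$$
dimensions. This family is therefore $((s+1)^q,3r)$-local, and Theorem 3.3 applies to it.

**3) Comparison:** Table 1 summarizes the guarantees at constant accuracy.

Table 1: Samples in the largest task. Logarithmic factors are omitted in the first three rows.

| Method | Task structure | Samples | Time and tasks |
|---|---|---|---|
| No transfer | Any | $n$ | Polynomial |
| One shared subspace | $m$ subspaces of rank $r$ | $mr$ | Polynomial |
| Kong et al. [2020a] | $m$ separated vectors | $\sqrt m$ | Polynomial |
| Kong et al. [2020b] | $m$ separated vectors | $\log m$ | Quasi-polynomial |
| **Theorem 3.3** | $m$ subspaces of rank $r$ | $r^{1+\gamma}\log m$ | Polynomial |
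| **Theorem 3.4** | Any, relative to OPT | $r^4\log m$ | Polynomial |
| Lower bound | $m$ known subspaces | $r+\log m$ | Unlimited |

## 5 CONCLUSION

We showed that an efficient learner can obtain nearly all of the transfer available from local low-rank structure, even when every task is small. The results concern the estimation model (1), and do not analyze the training dynamics of deep networks. The constants and library sizes in our proofs are too large for direct use. Three questions remain: whether $\gamma$ can be zero in polynomial time, whether the product of $r$ and $\log m$ can become a sum, and whether Theorem 3.4 can approach the rate of Theorem 3.3.

# Appendix

## A AUXILIARY RESULTS

In Algorithm 1, $\bar g$ is independent of $W$ given the task, and $\dim W\le LpD+1$. Hence
$$\mathbb E\|\hat\theta-\theta\|^2\le\mathbb E\,\mathrm{dist}(\theta,W)^2+\varepsilon. \tag{5}$$
It remains to bound $\mathrm{dist}(\theta,W)$, which never increases as $W$ grows.

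The first lemma shows that probe noise rarely cancels a signal. Write $\ln^+t=\max(0,\ln t)$.

**Lemma A.1.** *Let $X$ be a probe, and let $u$ be fixed with $a=\langle u,\theta\rangle\ne0$. Then $\mathbb E\ln^+(|a|/|\langle u,X\rangle|)\le3$.*

*Proof.* Let $s=\sigma\|u\|$ and $\pi(t)=\Pr(|\langle u,X\rangle|\le t|a|)$. The independent Gaussian part of $\langle u,X\rangle$ has variance $s^2$, so $\pi(t)\le t|a|/s$. The total variance is at most $2s^2$, so Chebyshev's inequality gives $\pi(t)\le8s^2/a^2$ for $t\le1/2$. For such $t$,
$$\pi(t)\le(t|a|/s)^{2/3}(8s^2/a^2)^{1/3}=2t^{2/3}.$$
This bound is trivial for $t>1/2$. The expectation is thus at most $\int_0^\infty2\exp(-2y/3)\,dy=3$. □

**Lemma A.2.** *Let $\delta=2^pbn/\sqrt N$. For a task independent of the library and drawn from the same distribution, let $z=(I-\mathrm{Proj}_{\mathcal L})\theta^{\otimes p}$.*

*(1) If $\theta$ lies in an $(m,r)$-local set almost surely and $b\ge mr^p$, then $\mathbb E\|z\|^2\le p\sqrt{2b}\,\delta$.*

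*(2) For any task distribution and any fixed $V_1,\dots,V_m$ of dimension at most $r$,*
$$\mathbb E\max_i\|\mathrm{Proj}_{V_i}^{\otimes p}z\|^2\le p^2mr^p(1/b+2\delta).$$

*Proof.* Condition on the levels before $j$. Define
$$\psi_j=(\mathbf U_{j-1}^\top\otimes I)\theta^{\otimes j},\qquad M_j=\mathbb E_\theta\psi_j\psi_j^\top,\qquad Z_j=\hat M_j-M_j .$$
Given a task, $\hat\psi$ and $\hat\psi'$ are independent with mean $\psi_j$. Thus $\hat M_j$ is unbiased. Since $\mathbb E gg^\top\preceq2I$ and $\mathbf U_{j-1}$ has orthonormal columns, each of the two vectors has conditional second moment at most $2^jI$. Their dimension is at most $bn$, so
$$\mathbb E\|Z_j\|_F^2\le(2^pbn)^2/N=\delta^2. \tag{6}$$

Let $P_j=U_jU_j^\top$ and $\Delta_j=(I-P_j)M_j(I-P_j)$. Telescoping the decreasing sequence of projectors $\mathbf U_j\mathbf U_j^\top\otimes I^{\otimes(p-j)}$ gives the orthogonal decomposition
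$$z=\sum_{j=1}^pd_j\otimes\theta^{\otimes(p-j)},\qquad d_j=(\mathbf U_{j-1}\otimes I)(I-P_j)\psi_j . \tag{7}$$
The matrix $\mathbb E_\theta d_jd_j^\top$ has the same trace and operator norm as $\Delta_j$.

(1) Here $\mathrm{rank}\,M_j\le b_j$. Let $P^\star$ be a rank-$b_j$ projector whose range contains that of $M_j$. Since $\mathrm{tr}(P_j\hat M_j)\ge\mathrm{tr}(P^\star\hat M_j)$,
$$\mathrm{tr}\,\Delta_j=\mathrm{tr}((P^\star-P_j)M_j)\le\mathrm{tr}((P_j-P^\star)Z_j)\le\sqrt{2b}\,\|Z_j\|_F .$$
The claim follows from (6), (7) and $\|\theta\|\le1$.

(2) If $P_j=I$, then $\Delta_j=0$. Otherwise, Weyl's inequality and $\mathrm{tr}\,M_j\le1$ give
$$\|\Delta_j\|\le\lambda_{b+1}(\hat M_j)+\|Z_j\|\le1/b+2\|Z_j\|_F .$$
The projector $\mathrm{Proj}_{V_i}^{\otimes j}$ has rank at most $r^p$. Hence $\mathbb E\|\mathrm{Proj}_{V_i}^{\otimes j}d_j\|^2\le r^p(1/b+2\delta)$. Apply Cauchy–Schwarz to the $p$ terms of (7), and bound the maximum over $i$ by the sum. □

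## B PROOF OF THEOREM 3.3

Set $\kappa=\exp(-35)$, and choose
$$p=\left\lceil\frac{\ln m}{\gamma\ln(2r/\varepsilon)}\right\rceil,\quad b=mr^p,\quad D=\left\lceil\frac{3b^{1/p}}\kappa\right\rceil,\quad\sigma^2=\frac\varepsilon D,\quad L=\lceil4\ln(1/\varepsilon)\rceil .$$
Let $\tau=(\kappa\varepsilon/3)^p$ and $N=\lceil2p^24^pb^3n^2/(\varepsilon\tau)^2\rceil$. The key step is the following lemma.

**Lemma B.1.** *Fix a library and a task with $\mathrm{dist}(\theta^{\otimes p},\mathcal L)^2\le\tau$. Suppose that a round of Regime 1 starts with $\|e\|^2\ge\varepsilon$. With probability at least $1/2$, it ends with $\mathrm{dist}(\theta,W)^2\le\|e\|^2/2$.*

*Proof.* Let $Q_j=I-\mathrm{Proj}_{E_j}$, and let $F_j$ be the event $\|Q_je\|^2>\|e\|^2/2$. Both are determined before $X_j$ is read. The vector $\theta-Q_je=(\theta-e)+\mathrm{Proj}_{E_j}e$ belongs to the updated $W$. It therefore suffices to prove $\Pr(\bigcap_jF_j)\le1/2$.

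Put $a_j=\langle e,x_j\rangle/\|e\|^2$ and $\mathbf x=x_1\otimes\cdots\otimes x_p$. Let $\mathbb E_j$ denote expectation given $X_1,\dots,X_{j-1}$. We bound $\prod_ja_j^2$ from both sides.

*Upper bound.* By (3),
$$\mathbb E_j\,x_jx_j^\top\preceq Q_jee^\top Q_j+2\sigma^2I. \tag{8}$$
The choice of $E_j$ gives $\|Q_jH_{j-1}Q_j\|\le w_{j-1}/D$. Using (2), (8) and $\sigma^2\le\|e\|^2/D$, we obtain
$$\mathbb E_jw_j\le(\|e\|^2/D+2\sigma^2)\,w_{j-1}\le(3\|e\|^2/D)\,w_{j-1}.$$
Since $w_0\le b$, it follows that
$$\mathbb Ew_p\le b\,(3\|e\|^2/D)^p. \tag{9}$$

Let $z'=(I-\mathrm{Proj}_{\mathcal S})e^{\otimes p}$. The map $A^{\otimes p}$ is a contraction that sends $\theta^{\otimes p}$ to $e^{\otimes p}$ and $\mathcal L$ onto $\mathcal S$. Hence $\|z'\|^2\le\tau$. Equation (8) also gives $\mathbb E_jx_jx_j^\top\preceq3\|e\|^2I$. Therefore
$$\mathbb E_j\|z'[x_1,\dots,x_j]\|^2\le3\|e\|^2\,\|z'[x_1,\dots,x_{j-1}]\|^2,$$
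and iteration yields
$$\mathbb E\langle z',\mathbf x\rangle^2\le\tau(3\|e\|^2)^p. \tag{10}$$

By (2) and Cauchy–Schwarz,
$$\|e\|^{4p}\prod_ja_j^2=\langle e^{\otimes p},\mathbf x\rangle^2\le2\|e\|^{2p}w_p+2\langle z',\mathbf x\rangle^2 .$$
Together with (9) and (10), this gives
$$\mathbb E\prod_ja_j^2\le2b(3/D)^p+2\tau(3/\varepsilon)^p\le4\kappa^p .$$
By Markov's inequality,
$$\Pr\Big(\prod_ja_j^2\ge16\kappa^p\Big)\le\frac14. \tag{11}$$

*Lower bound.* We have $\langle e,x_j\rangle=\langle AQ_je,X_j\rangle$, whose conditional mean is $\|Q_je\|^2$. On $F_j$, this mean exceeds $\|e\|^2/2$. Lemma A.1 then gives
$$\mathbb E\big[\mathbf 1_{F_j}\ln^+(1/|a_j|)\big]\le3+\ln2<4 .$$
With probability at least $3/4$, the sum of these $p$ random variables is below $16p$. If, in addition, every $F_j$ occurs, then
$$\prod_ja_j^2>\exp(-32p)\ge16\kappa^p .$$
Combining this with (11) gives $\Pr(\bigcap_jF_j)\le1/4+1/4$. □

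*Proof of Theorem 3.3.* Lemma A.2(1) and the choice of $N$ give $\mathbb E\,\mathrm{dist}(\theta^{\otimes p},\mathcal L)^2\le\varepsilon\tau$. The distance hypothesis of Lemma B.1 thus fails with probability at most $\varepsilon$. In that case we use $\mathrm{dist}(\theta,W)^2\le1$.

Now fix a library and a task for which it holds. Let $e_\ell$ be the residual after round $\ell$, and put $Y_\ell=\|e_\ell\|^2\mathbf 1\{\|e_\ell\|^2\ge\varepsilon\}$. Lemma B.1 and the monotonicity of $\|e_\ell\|$ give $\mathbb EY_{\ell+1}\le\frac34\mathbb EY_\ell$. Therefore
$$\mathbb E\|e_L\|^2\le\varepsilon+(3/4)^L\le2\varepsilon .$$
Overall, $\mathbb E\,\mathrm{dist}(\theta,W)^2\le3\varepsilon$, and (5) gives the error bound.

The target task uses $O(LpD/\varepsilon)$ samples, and each library task uses at most $2p$. Since $m^{1/p}\le(2r/\varepsilon)^\gamma$, we have $D=O(r(r/\varepsilon)^\gamma)$. Also $Lp=O(\log(1/\varepsilon)+\gamma^{-1}\log m)$. These bounds give the stated sample count.

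Finally, $2r/\varepsilon\ge4$ and $(2r/\varepsilon)^p\le(2r/\varepsilon)m^{1/\gamma}$. Each of $p$, $b$, $4^p$ and $1/\tau$ is thus at most $m^{O(1/\gamma)}(r/\varepsilon)^{O(1)}$. This bounds the number $pN$ of library tasks. The time bounds follow from Appendix E. □

## C PROOF OF THEOREM 3.4

For arbitrary tasks, the library may capture only an exponentially small part of $e^{\otimes p}$. The next lemma shows that this is enough.

**Lemma C.1.** *Fix a task, its current residual $e$, and a space $\mathcal S$ of dimension at most $b$. Let $e'$ be the residual after a round of Regime 2. Then*
$$\|e\|^2-\mathbb E\|e'\|^2\ge\exp(-6)\,b^{-1/p}\,\|\mathrm{Proj}_{\mathcal S}e^{\otimes p}\|^{2/p}-4\sigma^2 .$$

*Proof.* We may assume that $y_0=\|\mathrm{Proj}_{\mathcal S}e^{\otimes p}\|$ is positive. Let $s=\mathrm{Proj}_{\mathcal S}e^{\otimes p}/y_0$, and define
$$y_j=\langle s,\ x_1\otimes\cdots\otimes x_j\otimes e^{\otimes(p-j)}\rangle .$$
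Given the earlier probes, $y_j$ is a linear function of $X_j$ with mean $y_{j-1}$. By Lemma A.1, every $y_j$ is nonzero almost surely, and $\mathbb E\ln^+|y_{j-1}/y_j|\le3$. By (2), $w_p\ge y_p^2$. Jensen's inequality now gives
$$\mathbb Ew_p^{1/p}\ge y_0^{2/p}\,\mathbb E\exp\Big(-\frac2p\sum_j\ln^+|y_{j-1}/y_j|\Big)\ge\exp(-6)\,y_0^{2/p}. \tag{12}$$

Almost surely $w_p>0$, so all the weights are positive. Fix $j$, and put $\rho=H_{j-1}/w_{j-1}$ and $f=\rho x_j$. The matrix $\rho$ is positive semidefinite with trace one, and is determined before $X_j$ is read. The updated $W$ contains $\theta-e+f$, so
$$\|e\|^2-\|e'\|^2\ge2\langle e,f\rangle-\|f\|^2 .$$
The conditional expectation of the right side is at least
$$2e^\top\rho e-e^\top\rho^2e-2\sigma^2\,\mathrm{tr}\,\rho^2\ge e^\top\rho e-2\sigma^2 .$$
The conditional expectation of $w_j/w_{j-1}=x_j^\top\rho x_j$ is at most $e^\top\rho e+2\sigma^2$. Hence, for every $j$,
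$$\|e\|^2-\mathbb E\|e'\|^2+4\sigma^2\ge\mathbb E(w_j/w_{j-1}).$$
Average over $j$. By the arithmetic–geometric mean inequality, the averaged right side is at least $\mathbb E(w_p/w_0)^{1/p}$. The claim follows from $w_0\le b$ and (12). □

*Proof of Theorem 3.4.* Choose
$$p=\left\lceil\frac{\ln m}{\ln(2r/\varepsilon)}\right\rceil,\quad b=\left\lceil3p^2m\Big(\frac{16r}{\varepsilon^2}\Big)^p\right\rceil,\quad N=4^pb^4n^2,\quad\beta=\frac{\exp(-6)\,\varepsilon^2}{32\,b^{1/p}},$$
together with $\sigma^2=\beta/4$ and $L=\lceil1/\beta\rceil+1$.

Fix subspaces $V_1,\dots,V_m$ of dimension at most $r$. Let $V$ be the one nearest to $\theta$, and put $C=\mathbb E\,\mathrm{dist}(\theta,V)^2$. Suppose that $\mathbb E\|e\|^2\ge C+\varepsilon$ at the start of some round. We show that this round decreases $\mathbb E\|e\|^2$ by at least $\beta$.

Let $v=\mathrm{Proj}_V\theta$. Since $\|v\|\le1$ and $\langle e,\theta\rangle=\|e\|^2$,
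$$\|\mathrm{Proj}_Ve\|\ge\langle e,v\rangle=\|e\|^2-\langle e,\theta-v\rangle\ge\tfrac12\big(\|e\|^2-\|\theta-v\|^2\big).$$
Thus $\mathbb E\|\mathrm{Proj}_Ve\|\ge\varepsilon/2$.

Condition on the earlier libraries. The residual $e$, with samples $Ag$, is itself a task satisfying (1). The target and the current library tasks give i.i.d. copies of this residual task. Lemma A.2(2) applies with $\delta=1/b$. For $z=(I-\mathrm{Proj}_{\mathcal S})e^{\otimes p}$, it gives
$$\mathbb E\|\mathrm{Proj}_V^{\otimes p}z\|^2\le3p^2mr^p/b\le(\varepsilon/4)^{2p}.$$
By Jensen's inequality, $\mathbb E\|\mathrm{Proj}_V^{\otimes p}z\|^{1/p}\le\varepsilon/4$.

The triangle inequality gives
$$\|\mathrm{Proj}_Ve\|^p\le\|\mathrm{Proj}_{\mathcal S}e^{\otimes p}\|+\|\mathrm{Proj}_V^{\otimes p}z\| .$$
Since $t\mapsto t^{1/p}$ is subadditive, we obtain $\mathbb E\|\mathrm{Proj}_{\mathcal S}e^{\otimes p}\|^{1/p}\ge\varepsilon/4$. Hence $\mathbb E\|\mathrm{Proj}_{\mathcal S}e^{\otimes p}\|^{2/p}\ge\varepsilon^2/16$. By Lemma C.1, the decrease is at least $2\beta-4\sigma^2=\beta$.

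The quantity $\mathbb E\|e\|^2$ starts at most $1$ and never increases. After $L$ rounds it is therefore at most $C+\varepsilon$. Taking the infimum over the subspaces and applying (5) proves the error bound.

For the costs, note that $m^{1/p}\le2r/\varepsilon$, so $b^{1/p}=O(r^2/\varepsilon^3)$ and $1/\beta=O(r^2/\varepsilon^5)$. Every task uses $O(p/\beta^2)=O(r^4\varepsilon^{-10}\log m)$ samples. Since $(2r/\varepsilon)^p\le2mr/\varepsilon$, both $b$ and the total number $LpN$ of library tasks are polynomial. So is the running time, by Appendix E. □

## D PROOFS OF COROLLARY 3.5 AND PROPOSITION 3.6

*Proof of Corollary 3.5.* (1) Choose the library tasks by drawing $N_0$ indices independently and uniformly from $\{1,\dots,T\}$. If the indices are distinct, each chosen task supplies one set of library samples. If an index repeats, use arbitrary libraries instead. Every task also supplies a separate set of samples for Algorithm 1.

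Couple this process with one in which repeated tasks supply fresh samples. In the latter process, the theorem applies to an independent uniform target index. The two processes agree unless an index repeats, which has probability at most $N_0^2/(2T)\le\varepsilon/2$. In that event, (5) bounds the expected error by $2$.

(2) The final $W$ contains $\theta_{\rm old}$, so the claim follows from (5). □

*Proof of Proposition 3.6.* (1) Let $\theta$ be uniform on $\{\pm a\}^r\times\{0\}^{n-r}$, with $a^2=8\varepsilon/r$. If $k<r/(32\varepsilon)$, then $a\sqrt k<1/2$. The optimal test for each sign then errs with probability at least $\Pr(\mathcal N(0,1)>1/2)>0.3$. The expected squared error is thus at least $0.3\,ra^2>\varepsilon$, a contradiction.

Next, let $\theta$ be uniform on $m$ orthonormal vectors. By Markov's inequality, rounding $\hat\theta$ to the nearest one succeeds with probability at least $1-2\varepsilon\ge1/2$. The mutual information between $\theta$ and the samples is at most $k/2$. Fano's inequality gives $k/2\ge\frac12\ln m-\ln2$.

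(2) Let $\theta$ be uniform on $mr$ orthonormal vectors, and let $d$ be the expected dimension of the chosen subspace. The expected squared bias is at least $1-d/(mr)$, and the variance is $d/k$. Both must be at most $\varepsilon$, which gives the claim. □

## E COMPUTING THE LOCAL COVARIANCES

We treat $\mathcal S=\mathrm{range}(\mathbf B)$, where $\mathbf B=A^{\otimes p}\mathbf U_p$. For Regime 2, replace $A$ by $I$ in the formulas below. Define
$$B_j(x)=(I\otimes(Ax)^\top)\,U_j\in\mathbb R^{b_{j-1}\times b_j},$$
and let $B_{j,a}$ be its value at the $a$-th standard basis vector. The recursion defining $\mathbf U_j$ gives
$$(x_1\otimes\cdots\otimes x_j)^\top A^{\otimes j}\mathbf U_j=B_1(x_1)\cdots B_j(x_j)=:c_j ,$$
with $c_0=1$. For $A=I$, this formula also evaluates the contractions in Section 3.1.

Compute
$$G_0=1,\quad G_j=\sum_{a=1}^nB_{j,a}^\top G_{j-1}B_{j,a},\qquad R_p=G_p^{+},\quad R_{j-1}=\sum_{a=1}^nB_{j,a}R_jB_{j,a}^\top ,$$
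where $+$ denotes the pseudoinverse. Then $G_p=\mathbf B^\top\mathbf B$, so $\mathrm{Proj}_{\mathcal S}=\mathbf BR_p\mathbf B^\top$. Summing over the coordinates of the uncontracted factors in Definition 3.2 gives
$$H_{j-1}=C_jR_jC_j^\top,$$
where the $a$-th row of $C_j\in\mathbb R^{n\times b_j}$ is $c_{j-1}B_{j,a}$.

Thus $H_{j-1}$ has rank at most $b$, and its leading eigenvectors cost $O(nb^2+b^3)$ operations. Forming the $B_{j,a}$, running the two recursions and maintaining an orthonormal basis of $W$ cost $n\,\mathrm{poly}(p,b,D,\dim W)$ operations per round.
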